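# Natural-Gradient Actor-Critic Converges for Exactly Two Kinds of Approximate Critic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which linear critics make the natural-gradient actor-critic method converge on every ergodic Markov decision process. The actor is a tabular Gibbs policy, and the critic uses TD(λ) with features that do not span all value functions. No bound on the critic's error is assumed. The mean dynamics converge on every problem if and only if either the critic has a single feature, or λ = 0 and the critic is a partial lookup table, with separate entries for some states and one shared entry for the rest. Every other critic makes the average reward oscillate forever on an open set of problems. For λ = 0 the oscillation can cover almost the whole range from the worst policy to the best. In particular, arbitrarily short eligibility traces can destroy convergence. The convergent cases are not explained by a hidden objective function: for every approximate critic there is a problem and a Gibbs actor for which the natural gradient converges while the regular gradient circulates in a bounded region. We carry the classification over to the incremental algorithm of Bhatnagar, Sutton, Ghavamzadeh and Lee, with high probability and for a slow actor step-size.

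**Key Words:** Actor-critic algorithms, natural gradient, temporal-difference learning, function approximation, policy oscillation, eligibility traces, o-minimality, controllability.

## 1 Introduction

Actor-critic methods solve Markov decision processes (MDPs) by coupling two learning rules. A critic estimates the value of the current policy by temporal-difference (TD) learning, and an actor uses the estimate to change the policy. With an exact critic, the actor climbs the average reward, along either the regular gradient or the natural gradient [12]. A critic confined to the span of a few features gives the actor a biased direction instead.

Bhatnagar, Sutton, Ghavamzadeh and Lee [6] introduced incremental algorithms of this kind in which the actor itself bootstraps from the critic. They describe the limit points as local maxima of a performance function whose gradient is the biased direction, although they do not obtain that function explicitly [6, Remark 1]. The journal version [7] instead proves convergence to a neighborhood of the stationary points when the bias is small. Other guarantees also depend on the critic's accuracy, or on features adapted to the policy [1, 2, 13].

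For prediction alone, no such condition is needed. On-policy TD learning converges for all linearly independent features, however poorly they fit the problem [18]. We ask the corresponding question for control: *which features make the natural actor-critic converge on every MDP?*

The answer depends on one integer κ, which we call the *order* of the critic. It is the number of features, except that when λ = 0 all features that indicate single states together count as one. Our results are as follows.

- If κ = 1, the policy converges on every MDP from every initial policy (Theorem 1).
- The running average of the critic can imitate any scalar ordinary differential equation (ODE) of order κ (Theorem 2). Hence every critic with κ ≥ 2 fails to converge on an open set of MDPs (Theorem 3).
- For every approximate critic, the performance function of [6] can fail to exist, and the regular gradient can fail where the natural gradient succeeds (Theorem 4).
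- Algorithm 3 of [6], run with a slow actor and without projection, obeys the same classification with high probability (Theorem 5).

These results concern convergence, and the limit need not be optimal. The counterexamples keep the given states and features, but may use many actions.

Section 2 sets up the problem, and Section 3 states the tools we borrow. Section 4 develops the structure of the dynamics, and Section 5 proves the theorems. Section 6 compares them with earlier work, and Section 7 concludes.

## 2 The Actor-Critic Framework

An MDP has states $\mathcal S=\{1,\dots,n\}$, a finite action set $\mathcal A$, transition probabilities $P(s,a,s')$, and bounded rewards with means $R(s,a)$. We write $(Pu)(s,a)=\sum_{s'}P(s,a,s')u(s')$. All MDPs are assumed to satisfy the following condition.

**(A1)** Every stationary policy induces an irreducible and aperiodic Markov chain.

A policy $\pi$ has transition matrix $P^\pi$, reward vector $R^\pi$, stationary distribution $d^\pi$, and average reward $J(\pi)$. Put $D^\pi=\operatorname{diag}(d^\pi)$. The critic has an $n\times k$ feature matrix $\Phi$. Let $\mathcal F$ be the span of its columns and the constant vector $\mathbf 1$.

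**(A2)** The space $\mathcal F$ has dimension $k+1$, and $1\le k\le n-2$.

The upper bound on $k$ only excludes the exact critic $\mathcal F=\mathbb R^n$. For $\lambda\in[0,1)$, the TD(λ) fixed point $u^\pi=\Phi v^\pi$ is determined by [18]

$$f^\top D^\pi(I-\lambda P^\pi)^{-1}\big(R^\pi-J(\pi)\mathbf 1+P^\pi u^\pi-u^\pi\big)=0,\qquad f\in\mathcal F.\tag{1}$$

The matrix $A^\pi=\Phi^\top D^\pi(I-\lambda P^\pi)^{-1}(I-P^\pi)\Phi$ has positive definite symmetric part. Thus $J(\pi)$ and $v^\pi$ are rational functions of $\pi$ with no poles on the compact set of policies. Adding a constant to $u^\pi$ affects neither (1) nor the actor, so we normalize it as convenient.

A Gibbs actor has $\pi(s,a)\propto\exp(\theta^\top\phi_{sa})$. Its compatible features are $\psi_{sa}=\nabla\log\pi(s,a)$. The Fisher matrix and the mean product of the TD error with $\psi$ are

$$G(\theta)=\mathbf E[\psi_{sa}\psi_{sa}^\top],\qquad h(\theta)=\mathbf E[(R+Pu^\pi)(s,a)\,\psi_{sa}],$$

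where $s\sim d^\pi$ and $a\sim\pi(s,\cdot)$. Without projection, Algorithm 1 of [6] has the mean ODE $\dot\theta=h(\theta)$, and Algorithms 2–4 have the mean ODE

$$\dot\theta=G(\theta)^{-1}h(\theta).\tag{2}$$

We write $\tau$ for ODE time and $\pi_\tau$ for the policy along a solution. Except in Section 5.3, the actor is tabular: $\pi(s,a)\propto e^{\theta(s,a)}$, with $\theta(s,a_0)=0$ for a reference action $a_0$.

Call a state *tabulated* if its indicator function belongs to $\mathcal F$. Let $\mathcal T$ be the set of tabulated states, and let $m=|\mathcal T|$. The *order* of the critic is

$$\kappa=\begin{cases}k-\max(m-1,0),&\lambda=0,\\ k,&\lambda>0.\end{cases}\tag{3}$$

By (A2), $\mathcal T\neq\mathcal S$ and $m\le k$. Equality $m=k$ means that $\mathcal F$ consists of the functions that are constant outside $\mathcal T$. We call such a critic a *partial lookup table*. Hence $\kappa=1$ exactly when $k=1$, or when $\lambda=0$ and the critic is a partial lookup table.

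## 3 Tools from Differential Equations and Control

We use four known facts. For the first, a map is called *definable* if its graph is described by a first-order formula involving real constants, $+$, $\times$, $<$ and $\exp$.

**(F1)** Let $Z,\Psi:(0,\infty)\times\mathbb R\to\mathbb R$ be definable, with $Z$ of class $C^1$. If $\dot z=Z(\tau,z)$ on $(0,\infty)$, then $\Psi(\tau,z(\tau))$ is eventually monotone.

Indeed, the real exponential field is o-minimal [21]. By Speissegger's theorem [17], $z$ is definable in an o-minimal expansion of it. Functions of one variable in such a structure are piecewise monotone, with finitely many pieces.

**(F2)** Let a smooth vector field $X$ have an asymptotically stable periodic orbit, and let $K$ be a neighborhood of the orbit. There is $\delta>0$ such that a curve starting within $\delta$ of the orbit, and satisfying $\|\dot y-X(y)\|\le\delta$ while in $K$, never leaves $K$.

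To see this, choose a time in which the flow maps a small neighborhood of the orbit into one of half the radius. Then apply Gronwall's inequality on successive intervals of that length.

**(F3)** A linear system $\dot y=Ay+Cg$ on $\mathbb R^\kappa$ is controllable if no eigenvector of $A^*$ lies in $\ker C^*$ (Hautus's test). In that case, for any nonzero $b$ in the range of $C$, there is a matrix $L$ such that $\dot y=(A+CL)y+\nu b$ is controllable by the scalar input $\nu$ (Heymann's lemma). In suitable linear coordinates the latter system is $\dot x_i=x_{i+1}$ for $i<\kappa$, and $\dot x_\kappa=\gamma_0^\top x+\nu$. See [22].

**(F4)** Suppose a smooth system $\dot y=X_0(y)+\nu X_1(y)$ has a smooth periodic input and a corresponding periodic solution that traces an embedded circle. If the linearization along this solution is controllable, then a smooth feedback $\nu(y)$ near the circle makes it an asymptotically stable periodic orbit.

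Here the transverse linearization is a quotient of the full linearization, so it is controllable. It therefore has a periodic stabilizing gain [8], which gives orbital stability [10].

## 4 Natural Gradient with an Approximate Critic

We begin with the tabular form of the natural gradient, which goes back to Kakade [12].

**Lemma 1** The right side of (2) is

$$w^\pi(s,a)=(R+Pu^\pi)(s,a)-(R+Pu^\pi)(s,a_0).$$

It is bounded and globally Lipschitz in $\theta$. With $U_\tau=\int_0^\tau u^{\pi_r}dr$, we have

$$\pi_\tau(s,a)\propto\pi_0(s,a)\exp\big(\tau R(s,a)+(PU_\tau)(s,a)\big).\tag{4}$$

Also, $G(\theta)\succeq c_0e^{-4\|\theta\|_\infty}I$ for some $c_0>0$.

**Proof** We have $\psi_{sa}^\top w=w(s,a)-\sum_{a'}\pi(s,a')w(s,a')$, and $\psi_{sa}$ has mean zero given $s$. Hence $Gw^\pi=h$. The map $\pi\mapsto w^\pi$ is smooth on a compact set, and $\theta\mapsto\pi$ is Lipschitz. Integration gives (4). Finally,

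$$w^\top Gw=\sum_sd^\pi(s)\operatorname{Var}_{\pi(s,\cdot)}w(s,\cdot)\ge\sum_{s,a}d^\pi(s)\pi(s,a_0)\pi(s,a)w(s,a)^2,$$

and $d^\pi$ is bounded away from zero. □

Equation (4) describes the policy by time and $k$ further variables. When $\lambda=0$, the tabulated states supply conservation laws that reduce this number.

**Lemma 2** Fix an MDP and an initial policy. There are analytic definable maps $\Psi$ and $Z$ on $\mathbb R\times\mathbb R^\kappa$ such that $\pi_\tau=\Psi(\tau,z(\tau))$, where $\dot z=Z(\tau,z)$.

**Proof** If $\lambda>0$ or $m=0$, take $z=\int_0^\tau v^{\pi_r}dr$. Then (4) defines $\Psi$, and $Z=v^\Psi$.

Now let $\lambda=0$ and $m\ge1$. Fix $s_0\notin\mathcal T$ and normalize $u^\pi(s_0)=0$. For $s\in\mathcal T$, taking $f$ in (1) to be the indicator of $s$ gives

$$u^\pi(s)+J(\pi)=R^\pi(s)+(P^\pi u^\pi)(s).$$

Put $j_\tau=\int_0^\tau J(\pi_r)dr$. Then

$$U_\tau(s)+j_\tau=\log\sum_a\pi_0(s,a)\exp\big(\tau R(s,a)+(PU_\tau)(s,a)\big),\qquad s\in\mathcal T,\tag{5}$$

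because both sides vanish at $\tau=0$ and, by (4), have the same derivative.

For arbitrary $\tau$, $j$ and $U|_{\mathcal S\setminus\mathcal T}$, regard (5) as a fixed point equation for $U|_{\mathcal T}$. Its Jacobian is the submatrix $P^\pi_{\mathcal T\mathcal T}$ for some policy $\pi$. Let $M(s)$ be the largest expected exit time from $\mathcal T$ over all policies, which is finite by (A1). Then

$$P^\pi_{\mathcal T\mathcal T}M\le M-\mathbf 1\le(1-1/\|M\|_\infty)M.$$

The fixed point map is therefore a contraction in the $M$-weighted maximum norm. Its unique fixed point is analytic in the data by the implicit function theorem, and is definable by (5).

Thus $\tau$ and $z=(j,U|_{\mathcal S\setminus\mathcal T})$ determine the policy $\Psi$ through (4) and (5), and $\dot z=(J(\Psi),u^\Psi|_{\mathcal S\setminus\mathcal T})$. Restrictions of members of $\mathcal F$ to $\mathcal S\setminus\mathcal T$ form a space of dimension $k+1-m$. The normalization removes one dimension and $j$ adds one, giving $\kappa$. □

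We next prepare the counterexamples. Given a positive probability vector $\mu$, put $\langle f,g\rangle=\sum_s\mu(s)f(s)g(s)$. Let $\mathcal F_0$ be the space of mean-zero members of $\mathcal F$, let $\Pi$ be the orthogonal projection onto $\mathcal F_0$, and let $\mathcal N=\mathcal F^\perp$. In the constructions we normalize $u^\pi\in\mathcal F_0$. Products of functions are pointwise.

**Lemma 3** Let $c\in\mathcal N$, and consider MDPs of the form

$$P(s,a,s')=\mu(s')\big(1+\epsilon\rho_{sa}(s')\big),\qquad R(s,a)=c(s)+\epsilon^2r_a,\tag{6}$$

where $\langle\rho_{sa},\mathbf 1\rangle=0$. For a policy $\pi$, put

$$\rho_s=\sum_a\pi(s,a)\rho_{sa},\qquad\bar\rho=\sum_s\mu(s)\rho_s,\qquad\hat\rho(s)=\langle\rho_s,c\rangle.$$

For small $\epsilon$, (A1) holds and

$$u^\pi=\epsilon\,\Pi(c\bar\rho+\lambda\hat\rho)+O(\epsilon^2),\qquad J(\pi)=\epsilon\langle\bar\rho,c\rangle+O(\epsilon^2).\tag{7}$$

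The errors are uniform over policies and action sets, given a bound on $\rho_{sa}$ and $r_a$.

**Proof** All transition probabilities are positive for small $\epsilon$. Stationarity gives $d^\pi=\mu(1+\epsilon\bar\rho)+O(\epsilon^2)$, and hence the formula for $J$. We have $P^\pi c=\epsilon\hat\rho$. Uniformly in $j\ge2$, we have $(P^\pi)^jc=\epsilon\langle\hat\rho,\mathbf 1\rangle\mathbf 1+O(\epsilon^2)$. Therefore

$$(I-\lambda P^\pi)^{-1}(R^\pi-J(\pi)\mathbf 1)=c+\epsilon\lambda\hat\rho+\epsilon c_1\mathbf 1+O(\epsilon^2)$$

for a bounded scalar $c_1$. For $f\in\mathcal F_0$, multiplication by $f^\top D^\pi$ gives $\epsilon\langle f,c\bar\rho+\lambda\hat\rho\rangle+O(\epsilon^2)$. For $f,u\in\mathcal F_0$ we also have

$$f^\top D^\pi(I-\lambda P^\pi)^{-1}(I-P^\pi)u=\langle f,u\rangle+O(\epsilon)\|f\|\|u\|.$$

The claim follows from (1). □

Define $B:\mathcal F_0\to\mathcal F_0$ and $C:\mathcal N\to\mathcal F_0$ as the restrictions of $g\mapsto\Pi(cg)$. Let $W$ be the sum of their ranges. The operator $B$ is self-adjoint, and the orthogonal complement of $W$ in $\mathcal F_0$ is $W^\perp=\ker B\cap\ker C^*$.

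**Lemma 4** One can choose $\mu$ and a unit vector $c\in\mathcal N$ such that $b:=Cc\neq0$ and $\dim W=k-\max(m-1,0)$.

**Proof** For each $s\notin\mathcal T$, some vector in the Euclidean orthogonal complement of $\mathcal F$ is nonzero at $s$. A generic vector $\ell$ in that complement is therefore nonzero exactly outside $\mathcal T$. For any $\mu$, the function $c=\ell/\mu$ belongs to $\mathcal N$.

Take a nonconstant $f\in\mathcal F$ and a state $s_0\notin\mathcal T$. Choose a positive distribution on the other states under which the mean of $f$ differs from $f(s_0)$. Obtain $\mu$ by moving a small mass to $s_0$. In

$$\big\langle c^2,f-\langle f,\mathbf 1\rangle\mathbf 1\big\rangle=\sum_s\frac{\ell(s)^2}{\mu(s)}\big(f(s)-\langle f,\mathbf 1\rangle\big),$$

the $s_0$ term diverges as this mass tends to zero, while the other terms stay bounded. Thus we can make $\Pi(c^2)\ne0$. Normalize $c$.

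A function $f\in\mathcal F_0$ is orthogonal to $W$ exactly when $cf$ is orthogonal to $\mathcal F_0\oplus\mathcal N$, that is, when $cf$ is constant. Since $\langle cf,\mathbf 1\rangle=0$, this means $cf=0$. Hence $W^\perp$ consists of the mean-zero functions supported on $\mathcal T$, and has dimension $\max(m-1,0)$. □

Fix these $\mu$ and $c$. For $\varphi:\mathbb R^\kappa\to\mathbb R$, define a vector field on $\mathbb R^\kappa\times\mathbb R^{k-\kappa}$ by

$$X_\varphi(x,x^\perp)=(x_2,\dots,x_\kappa,\varphi(x),-x^\perp).$$

Its first $\kappa$ components represent the equation $\xi^{(\kappa)}=\varphi(\xi,\xi',\dots,\xi^{(\kappa-1)})$.

**Lemma 5** There are linear coordinates $y=(x,x^\perp)$ on $\mathcal F_0$, a positive definite self-adjoint operator $H$ on $\mathcal F_0$, and $\gamma\in\mathbb R^\kappa$ with the following property. For every continuous $\varphi$ there are continuous maps $g_s:\mathcal F_0\to\mathcal N$ such that $\rho_s=Hy+g_s(y)$ satisfies

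$$\Pi(c\bar\rho+\lambda\hat\rho)-y=X_\varphi(y),\qquad\langle\bar\rho,c\rangle=\chi(y):=\varphi(x)+\gamma^\top x.\tag{8}$$

If $\lambda=0$, then $g_s$ can be taken independent of $s$.

**Proof** First let $\lambda>0$, so that $\kappa=k$. Take any coordinates, $H=I$ and $\gamma=0$. Set

$$e_y=\lambda^{-1}\big(X_\varphi(y)+y-By-\varphi(x)b\big)\in\mathcal F_0,\qquad g_s(y)=\big(\varphi(x)+e_y(s)\big)c.$$

Then $\bar\rho=y+\varphi(x)c$ and $\Pi\hat\rho=e_y$, which gives (8).

Now let $\lambda=0$. The operator $B$ preserves $W$ and vanishes on $W^\perp$. We first find a basis $w_1,\dots,w_\kappa$ of $W$ such that $B_{ij}:=\langle Bw_i,w_j\rangle$ is diagonal and every $C^*w_i$ is nonzero.

Start with an orthogonal eigenbasis. As $C\ne0$, we may assume $C^*w_1\ne0$. If $C^*w_j=0$, then $B_{jj}\ne0$, since otherwise $w_j\in\ker B\cap\ker C^*$. For small $\eta\ne0$, replace $(w_1,w_j)$ by

$$\big(w_1-\eta(B_{11}/B_{jj})w_j,\;w_j+\eta w_1\big).$$

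This keeps $(B_{ij})$ diagonal, and neither new vector lies in $\ker C^*$. Repeating the step gives the basis.

Let $H=\sum_ih_i\langle w_i,\cdot\rangle w_i$ on $W$ and $H=I$ on $W^\perp$. Choose $h_i>0$ so that the nonzero numbers $h_iB_{ii}$ are distinct. Since $HBw_i=h_iB_{ii}w_i$, every eigenvector of $HB$ in $W$ is a multiple of some $w_i$ or belongs to $\ker B$. None belongs to $\ker C^*$.

By (F3), the system $\dot y=(BH-I)y+Cg$ is controllable on $W$. Take $L$, $x$ and $\gamma_0$ from (F3), applied with $b=Cc$. Writing $y_W$ for the component of $y$ in $W$, set

$$g_s(y)=Ly_W+\big(\varphi(x)-\gamma_0^\top x\big)c.$$

This gives the first identity in (8). The second holds because $\langle Ly_W,c\rangle-\gamma_0^\top x$ is linear in $x$ and does not depend on $\varphi$. □

## 5 Convergence Analysis

### 5.1 Critics of Order One

**Theorem 1** Let $\kappa=1$. On every MDP and along every solution of (2), $\pi_\tau$ converges to a policy $\pi_\infty$, and $J(\pi_\tau)$ is eventually monotone. In each state, $\pi_\infty$ uses only actions that maximize $R+Pu^{\pi_\infty}$.

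**Proof** By Lemma 2 and (F1), $J(\pi_\tau)$ and each $\pi_\tau(s,a)$ are eventually monotone. They are bounded, so they converge. By continuity, $U_\tau/\tau\to u^{\pi_\infty}$. Equation (4) then shows that the probability of each nonmaximizing action tends to zero. □

### 5.2 Critics of Higher Order

We give the actor one action for each point of a fine grid in $\mathcal F_0$, and arrange that it prefers the point nearest the critic's running average. That action then steers the critic by Lemma 5. Open sets of MDPs refer to the entries of $P$ and $R$ for a fixed action set.

**Theorem 2** Let $\varphi$ be continuous, $K\subset\mathcal F_0$ compact, $y_0\in K$ and $\delta>0$. There are $\epsilon,\tau_0>0$ and a nonempty open set of MDPs with the following property. Along every solution of (2) with $\|\theta(0)\|_\infty\le1$, the curve

$$y=\frac{\tau_0y_0+U_\tau/\epsilon}{\tau_0+\tau},\qquad\text{parameterized by }\sigma=\log(1+\tau/\tau_0),$$

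satisfies, whenever $y\in K$,

$$\Big\|\frac{dy}{d\sigma}-X_\varphi(y)\Big\|\le\delta,\qquad\Big|\frac{J(\pi_\tau)}{\epsilon}-\chi(y)\Big|\le\delta.\tag{9}$$

If $\lambda=0$, every policy also satisfies $\min_K\chi-\delta\le J(\pi)/\epsilon\le\max_K\chi+\delta$.

**Proof** Write $\|y\|_H^2=\langle Hy,y\rangle$, and let $\mathcal A_0\subset K$ be a finite $\epsilon$-net in this norm. For $a\in\mathcal A_0$, use (6) with

$$\rho_{sa}=Ha+g_s(a),\qquad r_a=-\tfrac12\|a\|_H^2.$$

Include $N_a\ge1$ identical copies of action $a$, with $N_a$ proportional, within a factor of two, to $\exp(-\epsilon^2\tau_0\|a-y_0\|_H^2/2)$.

Since $g_s(a)\perp\mathcal F$, we have $(PU_\tau)(s,a)=\epsilon\langle Ha,U_\tau\rangle$. By (4), the total probability of the copies of $a$ in any state is proportional to

$$\exp\big(-\tfrac12\epsilon^2(\tau_0+\tau)\|a-y\|_H^2+O(1)\big),\tag{10}$$

with an absolute constant in the error term. If $y\in K$, some action lies within $\epsilon$ of $y$. The actions farther than $2\epsilon$ from $y$ therefore have total probability $O(|\mathcal A_0|)\exp(-\frac32\epsilon^4(\tau_0+\tau))$. Choose $\tau_0$ so that $|\mathcal A_0|e^{-\epsilon^4\tau_0}\le\epsilon$.

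Uniform continuity now gives $\rho_s=Hy+g_s(y)+o(1)$ as $\epsilon\to0$, uniformly for $y\in K$ and $\tau\ge0$. Since $dy/d\sigma=u^{\pi_\tau}/\epsilon-y$, equations (7) and (8) give (9) with $\delta/2$ in place of $\delta$ for small $\epsilon$. If $\lambda=0$, then $\langle\rho_{sa},c\rangle=\chi(a)$, so (7) also gives the bound for all policies with $\delta/2$.

Finally, fix $\epsilon$ and $\tau_0$, and perturb $P$ and $R$ by at most $\eta$. As $\eta\to0$, the resulting changes in $u^\pi$ and $J(\pi)$ tend to zero uniformly in $\pi$. Because $U_\tau=O(\tau)$, the exponent in (10) acquires an error $O(\eta\tau)$. For small $\eta$ this is at most $\epsilon^4\tau/4$, and the distant actions still have total probability $O(\epsilon)$. All the conclusions persist. □

**Theorem 3** Let $\kappa\ge2$. There is a nonempty open set of MDPs on which $J(\pi_\tau)$ fails to converge along every solution of (2) with $\|\theta(0)\|_\infty\le1$. If $\lambda=0$, then for any $\eta\in(0,1)$ the set can be chosen so that

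$$\limsup_{\tau\to\infty}J(\pi_\tau)-\liminf_{\tau\to\infty}J(\pi_\tau)\ge(1-\eta)\Big(\max_\pi J(\pi)-\min_\pi J(\pi)\Big)>0.$$

**Proof** For $\omega>0$, consider the equation

$$\Big(1+\frac d{d\sigma}\Big)^{\kappa-2}E=0,\qquad E=\xi''+\omega^2\xi+\Big(\xi^2+\frac{\xi'^2}{\omega^2}-1\Big)\xi'.$$

It has the form $\xi^{(\kappa)}=\varphi(\xi,\dots,\xi^{(\kappa-1)})$ with $\varphi$ polynomial, and $\xi=\cos\omega\sigma$ is a solution.

Use as coordinates $\xi$, $\xi'$, and, if $\kappa>2$, also $E,\dots,E^{(\kappa-3)}$. The latter coordinates and $x^\perp$ obey stable linear equations. The planar system $E=0$ has divergence $-2\sin^2\omega\sigma$ along the cycle. All nontrivial Floquet multipliers thus lie inside the unit circle, so $X_\varphi$ has an asymptotically stable periodic orbit $\mathcal O$.

Along $\mathcal O$ we have $\chi=\operatorname{Re}[q(i\omega)e^{i\omega\sigma}]$, where $q(z)=z^\kappa+\sum_j\gamma_jz^{j-1}$. The vector $\gamma$ does not depend on $\varphi$, so we may choose $\omega$ with $M:=|q(i\omega)|>0$.

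Apply Theorem 2 with $y_0\in\mathcal O$, with $K$ the closed $r$-neighborhood of $\mathcal O$, and with $\delta\le r$ small enough for (F2). Then $y$ remains in $K$. By Gronwall's inequality, on every $\sigma$-interval of one period it stays within $O(r)$ of a solution traversing $\mathcal O$. Hence

$$\limsup J(\pi_\tau)\ge\epsilon(M-O(r)),\qquad\liminf J(\pi_\tau)\le-\epsilon(M-O(r)).$$

If $\lambda=0$, every policy satisfies $|J(\pi)|\le\epsilon(M+O(r))$. Taking $r$ small proves both claims. □

**Remark 1** Theorems 1 and 3 complete the classification. For TD(0) with state aggregation, a partition into two classes always converges. So does a lookup table in which one pair of states is merged. For $n\ge5$, merging two disjoint pairs permits oscillation. A partial lookup table with $m\ge2$ always converges when $\lambda=0$, but can oscillate for each $\lambda>0$.

### 5.3 The Regular Gradient

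One might suspect that Theorem 1 holds because some modified objective is being maximized. The next result shows that $h$ need not be a gradient, even when $\kappa=1$.

**Theorem 4** For every $\Phi$ satisfying (A2) and every $\lambda\in[0,1)$, there are an MDP and a three-parameter Gibbs actor such that:

(a) Under (2), the policies coincide with those of the tabular actor started from the same policy, and they converge.

(b) The ODE $\dot\theta=h(\theta)$ has no equilibrium, but its solutions are bounded for a nonempty open set of initial points. Along these solutions the policy does not converge.

In this MDP, $h$ is not a gradient, either for this actor or for the tabular actor.

**Proof** We use state-independent actor features $\phi_a\in\mathbb R^3$ whose affine span is $\mathbb R^3$. Given $\eta>0$ and numbers $V_a$, take in (6)

$$\rho_{sa}=\phi_{a,1}b+g_ac,\qquad g_a=\frac{V_a-\phi_{a,1}\langle b,Bb\rangle}{\|b\|^2},\qquad r_a=\eta(\phi_{a,2}+\phi_{a,3}).$$

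Here $\hat\rho$ is constant. By (7), the scalar $V(\theta)=\langle b,u^\pi\rangle/\epsilon$ equals $\mathbf E_\theta[V_a]+O(\epsilon)$. We also have the exact identities

$$(R+Pu^\pi)(s,a)=c(s)+\epsilon^2\phi_a^\top(V,\eta,\eta)^\top,\qquad h=\epsilon^2G\,(V,\eta,\eta)^\top,$$

where $G=\operatorname{Cov}_\theta(\phi_a)$ is positive definite. Thus $h$ never vanishes.

The natural ODE is $\dot\theta=\epsilon^2(V(\theta),\eta,\eta)^\top$, and its policies satisfy (4). Its last two coordinates are affine in time, so the first solves a scalar definable ODE. Part (a) follows from (F1).

For (b), we first treat $V$ as a control. Consider four actions with features $(0,\pm(1,-2))$ and $(1,\pm(-2,1))$. Write $\theta=(x,\zeta)\in\mathbb R\times\mathbb R^2$ and $p=e^x/(1+e^x)$. Their log-partition function is analytic and even in $\zeta$, with expansion

$$\Lambda(\theta)=\log(2+2e^x)+\tfrac12\zeta^\top\Sigma(x)\zeta+O(\|\zeta\|^4),$$

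$$\Sigma(x)=\begin{pmatrix}1&-2\\-2&4\end{pmatrix}+pS,\qquad S=\begin{pmatrix}3&0\\0&-3\end{pmatrix}.$$

Substitute $\zeta=\eta e^{xS}z$ and $V=\nu/(p(1-p))$ into $\dot\theta=\nabla^2\Lambda\,(V,\eta,\eta)^\top$. Uniformly for bounded $(x,z,\nu)$, the result differs by $O(\eta^2)$ from

$$\dot x=\nu,\qquad\dot z=\Gamma(x):=\big(e^{-3x}(3p-1),\;e^{3x}(2-3p)\big).\tag{11}$$

Note that $\Gamma_1(-x)=\Gamma_2(x)$, that $\Gamma(0)=(\frac12,\frac12)$, and that $\Gamma(\log3)=(\frac5{108},-\frac{27}4)$.

Consider smooth functions $x(\tau)$ that increase strictly from $-\log3$ to $\log3$ on $[0,1]$ and satisfy $x(\tau+1)=-x(\tau)$. Both components of $\int_0^2\Gamma(x(\tau))d\tau$ equal $\int_0^1(\Gamma_1+\Gamma_2)(x(\tau))d\tau$. This number is positive if $x$ spends most of its time near zero, and negative if it spends most of its time near the endpoints. A convex combination of two such functions makes it zero, giving a periodic solution of (11).

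This solution is embedded. Its velocity never vanishes. Two distinct times in a period with the same $x$ are joined by an arc on which either $x\ge0$ or $x\le0$. On that arc $\Gamma_1>0$ or $\Gamma_2>0$, respectively, so the two values of $z$ differ.

Its linearization is controllable. Otherwise there would be a nonzero adjoint solution with vanishing $x$-component. Its $z$-component would be a constant vector orthogonal to $\Gamma'(x)$ for all $|x|\le\log3$. This is impossible, because $\Gamma(0)$ and $\Gamma(\pm\log3)$ are not collinear.

By (F4), a feedback $\nu(x,z)$ stabilizes the orbit. Choose a compact neighborhood $K$ on which the feedback is defined, and take $\delta$ from (F2). Fix $\eta$ so that the error in (11) is less than $\delta/2$ on $K$. In the $\theta$ coordinates, the feedback is a continuous function $V^*(\theta)$ on a compact set.

It remains to make the critic supply this feedback. By the Stone–Weierstrass theorem, $V^*e^{\Lambda}$ is uniformly approximated on that set by finite sums $\sum_j\ell_je^{\theta^\top\phi_j}$. Take $N$ copies of each of the four original actions, with $V_a=0$. Add one action for each $j$, with feature $\phi_j$ and $V_j=N\ell_j$. As $N\to\infty$, uniformly on the compact set,

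$$G\to\nabla^2\Lambda,\qquad\mathbf E_\theta[V_a]\to e^{-\Lambda}\sum_j\ell_je^{\theta^\top\phi_j}.$$

Choose the sum, then $N$, and then $\epsilon$, so that $h/\epsilon^2$, expressed in the coordinates $(x,z)$, is within $\delta$ of the stabilized field on $K$. By (F2), all solutions starting near the orbit are bounded.

The map $\theta\mapsto\pi$ is injective. Convergence of the policy along a bounded solution would therefore force $\theta$ to converge to an equilibrium, and there is none. This proves (b).

If $h$ were the gradient of a function, that function would increase at a rate $\|h\|^2$ bounded away from zero along a bounded solution. This is impossible. A potential for the tabular actor would restrict to one for the three-parameter actor, so it cannot exist either. □

### 5.4 The Incremental Algorithm

We return to the tabular actor and consider Algorithm 3 of [6], allowing a trace in the critic. Let $f_s^\top$ be row $s$ of $\Phi$, and write $\psi_t=\psi_{s_ta_t}$. The updates are

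$$\begin{aligned}
\hat J_{t+1}&=\hat J_t+\alpha_t(r_{t+1}-\hat J_t),&\delta_t&=r_{t+1}-\hat J_{t+1}+v_t^\top(f_{s_{t+1}}-f_{s_t}),\\
e_t&=\lambda e_{t-1}+f_{s_t},&v_{t+1}&=v_t+\alpha_t\delta_te_t,\\
w_{t+1}&=w_t+\alpha_t\psi_t(\delta_t-\psi_t^\top w_t),\quad&\theta_{t+1}&=\theta_t+\beta_tw_{t+1}.
\end{aligned}$$

We use $\alpha_t=t^{-2/3}$ and $\beta_t=1/(t\log t)$, which satisfy the two-timescale conditions of [6]. The counter starts at $t=N$, from initial values that do not depend on $N$. Put $\tau_t=\sum_{N\le j<t}\beta_j$.

**Theorem 5** Fix an MDP and $\eta>0$. With probability tending to one as $N\to\infty$, there is a solution $\theta(\cdot)$ of (2) such that $\|\theta(0)-\theta_N\|\le\eta$ and $\theta_t-\theta(\tau_t)\to0$. Consequently, with probability tending to one:

(a) If $\kappa=1$, the policies converge.

(b) If $\kappa\ge2$, the MDP is one from Theorem 3, and $\theta_N=0$, the average rewards of the policies oscillate as stated there.

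**Proof** Temporarily rescale $w_{t+1}$, in the actor update only, to have norm at most $\sqrt{\log t}$. We will show that with high probability this has no effect. The modified process has $\|\theta_t\|=O(\sqrt{\log t})$, and $\theta_t-\theta_N=o(1)$ for $t\le3N$. By Lemma 1, $G(\theta_t)\succeq t^{-1/100}I$ for large $N$.

Let $Y_t=(\hat J_t,v_t,w_t)$. Then

$$Y_{t+1}=Y_t+\alpha_t(b_t-A_tY_t)+O\big(\alpha_t^2(1+\|Y_t\|)\big)$$

with bounded random coefficients $A_t$ and $b_t$. Under a fixed policy, their stationary means satisfy $\bar b(\theta)=\bar A(\theta)Y^\theta$, where $Y^\theta=(J(\pi),v^\pi,w^\pi)$ is bounded and Lipschitz in $\theta$. The matrix $\bar A(\theta)$ is block lower triangular, with diagonal blocks $1$, $A^\pi$ and $G(\theta)$.

*Averaging.* Divide time into consecutive blocks, giving a block that starts at $t$ the length $\lceil\sqrt t\rceil$. Within it, $\theta$ changes by $O(t^{-1/2})$. Put $\ell=\lceil\log^2t\rceil$. For an index $j\ge t+\ell$ in the block, couple the preceding $\ell$ steps with the chain whose parameter is frozen at $\theta_t$. By (A1) and compactness, the frozen chains mix at a uniform geometric rate. The trace also forgets geometrically. Hence, given the history up to $j-\ell$, the mean of $(A_j,b_j)$ is $(\bar A,\bar b)(\theta_t)+O(\ell t^{-1/2})$.

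Apply the Azuma–Hoeffding inequality to each residue class modulo $\ell+1$. The first $\ell$ indices contribute $O(\ell t^{-1/2})$ to the block average. That average is therefore within $t^{-1/6}$ of $(\bar A,\bar b)(\theta_t)$, except with probability $O(t^{-2})$. With probability $1-o(1)$ this holds for all blocks, and we work on that event.

*Tracking.* Let $\bar\alpha\sim t^{-1/6}$ be the sum of the $\alpha_j$ in a block. Within the block, $Y$ changes by $O(\bar\alpha(1+\|Y_t\|))$. The error $\Delta=Y_t-Y^{\theta_t}$ at successive block boundaries thus obeys

$$\Delta_+=\big(I-\bar\alpha\bar A(\theta_t)\big)\Delta+O\big(\bar\alpha t^{-1/6}(1+\|\Delta\|)\big).\tag{12}$$

For blocks starting before $2N$, we have $\bar A(\theta_t)=\bar A(\theta_N)+o(1)$. The eigenvalues of the fixed matrix $\bar A(\theta_N)$ have positive real parts. In a suitable fixed quadratic norm, (12) gives $\|\Delta_+\|\le(1-c_1\bar\alpha)\|\Delta\|+O(\bar\alpha t^{-1/6})$ with $c_1>0$. Thus $\Delta$ stays bounded over these blocks and is $O(N^{-1/6})$ at their end.

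For later blocks, use the triangular form. Up to forcing terms, the first two components contract by $1-c_2\bar\alpha$ with $c_2>0$, and the third by $1-\bar\alpha t^{-1/100}$. The relative change of $t$ across a block is only $O(t^{-1/2})$. Induction in (12) therefore gives

$$|\Delta^J|\le C_1t^{-1/6},\qquad\|\Delta^v\|\le C_2t^{-1/6},\qquad\|\Delta^w\|\le t^{-1/7},$$

on choosing $C_1$, then $C_2$, then $N$ large. The last bound uses $1/7+1/100<1/6$. In particular, $w_t$ is bounded independently of $N$, so the rescaling never acts.

*Shadowing.* Let $F_\tau$ be the flow of (2), and let $L$ be a Lipschitz constant of its vector field. We have shown that $\|\theta_{t+1}-F_{\beta_t}(\theta_t)\|\le\beta_t\varepsilon_t$, where $\varepsilon_t=O(1)$ for $t\le3N$ and $\varepsilon_t=O(t^{-1/7})$ afterwards. The points $\vartheta_t=F_{-\tau_t}(\theta_t)$ satisfy

$$\|\vartheta_{t+1}-\vartheta_t\|\le e^{L\tau_{t+1}}\beta_t\varepsilon_t,\qquad e^{L\tau_{t+1}}=O\big((\log t/\log N)^L\big).$$

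The sum of these increments is $o(1)$ as $N\to\infty$. Its tail from $t>3N$ is $O(t^{-1/8})$. Hence $\vartheta_t$ has a limit $\vartheta_\infty=\theta_N+o(1)$, and

$$\|\theta_t-F_{\tau_t}(\vartheta_\infty)\|\le e^{L\tau_t}O(t^{-1/8})\to0.$$

Since $\tau_t\to\infty$ and $\beta_t\to0$, claims (a) and (b) follow from Theorems 1 and 3. □

## 6 Relation to Previous Results

**Actor-critic convergence.** Konda and Tsitsiklis [13] use critic features that contain the compatible features, and obtain approximate stationarity for λ near one. The result of [7] requires small bias. The analyses of Politex [1] and of natural policy gradient [2] bound performance up to an approximation error, which does not determine whether the policies converge. They use the representation (4), which is not new here. Prytula [15] obtains a compact attractor for a regularized actor-critic ODE and leaves its internal structure open. Theorem 1 gives convergence to a single policy without any accuracy condition, and Theorem 3 shows that it cannot be extended to any other approximate linear critic.

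**Policy oscillation.** Oscillation in particular examples is well known for approximate policy iteration [5, 23], and Wagner [20] relates it to the natural actor-critic. Aggregation with fixed state weights avoids oscillation [5]. Here the weights $d^\pi$ change with the policy. Van Roy [19] bounds the loss at fixed points of aggregation with such weights. Hutter, Yang-Zhao and Majeed [11] characterize safe features for TD-like methods, but for value prediction. To our knowledge, there was no such classification for an actor-critic method.

**Missing objectives.** Nota and Thomas [14] show that omitting the discount from the state distribution yields an update that is not a gradient. Gözel [9] computes the displaced equilibrium caused by an aliased critic in a linear-quadratic problem. Theorem 4 uses the correct state distribution and applies to every approximate critic. Its actor is also rich enough to reproduce the tabular natural gradient exactly.

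**Methods.** Cycles of growing period go back to Shapley's example for fictitious play [16]. Andrade, Frongillo and Piliouras [3] imitate general dynamical systems by learning in sufficiently large matrix games. In Theorem 2 the states and features are prescribed, which is why the controllability argument is needed. The last step of Theorem 5 is a shadowing argument of the kind described in [4].

## 7 Conclusions and Future Work

A natural-gradient actor with an approximate linear critic converges on every MDP exactly when the critic has order one. The same integer appears in both halves of the proof. It counts the variables left by the conservation laws (5), and it is the order of the equations that an MDP can make the critic imitate.

Several questions remain. Our counterexamples use many actions whose effects are small compared with the critic's error, and the classification for a bounded number of actions is open. Theorem 4 uses shared actor parameters, so it does not classify critics for the regular gradient in tabular coordinates. Finally, Theorem 5 uses a very slow actor. It would be useful to know which faster schedules preserve convergence for critics of order one, and whether they do so with probability one.
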